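# Deterministic Sparse Dimensionality Reduction in Embedding Time and Below

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ vectors in $\mathbb R^d$ with NNZ nonzero entries in total, we deterministically construct a matrix with $O(\varepsilon^{-2}\ln n)$ rows and $s=O(\varepsilon^{-1}\ln n)$ nonzero entries per column that preserves their norms to within $1\pm\varepsilon$. Dadush, Guzmán and Olver (SODA 2018) did this in time $O(s\cdot\mathrm{NNZ})$, provided that $n\ge d$ and $\mathrm{NNZ}=\Omega(d^2)$. We improve their theorem in two ways, with no loss in the number of rows or the sparsity.

First, we obtain time $O(s(\mathrm{NNZ}+d))$ for every input, which settles the case that they left open. Second, allowing real entries, we obtain time $O(nd\ln^7(2nd))$ for every $\varepsilon$. On dense inputs this is nearly linear in the size of the input.

## 1 Introduction

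Many algorithms for high-dimensional data begin by mapping the data to a space of much smaller dimension. For Euclidean data, this step is justified by the Johnson-Lindenstrauss (J-L) Lemma.

**Lemma 1.1** ([12]). *For every set $V$ of $n$ vectors in $\mathbb R^d$ and every $\varepsilon\in(0,1)$, there is an $m\times d$ matrix $\Pi$ with $m=O(\varepsilon^{-2}\ln(2n))$ such that*
$$(1-\varepsilon)\|v\|_2^2\le\|\Pi v\|_2^2\le(1+\varepsilon)\|v\|_2^2\qquad\forall v\in V.\tag{1.1}$$

The order of $m$ is optimal unless $\varepsilon$ is very small [15]. For pairwise distances, Jain [11] recently determined the optimal order for all parameters. Our concern is the cost of finding and applying $\Pi$.

Two kinds of random matrices can be applied quickly. Those of Ailon and Chazelle [1] use the Hadamard transform and suit dense vectors. Those of Dasgupta, Kumar and Sarlós [8] and of Kane and Nelson [14] have sparse columns and suit sparse vectors. Kane and Nelson need only $s=O(\varepsilon^{-1}\ln n)$ nonzero entries per column; see [6] for a short analysis. This is optimal up to a factor $O(\ln(1/\varepsilon))$ [17], and Høgsgaard et al. [10] improve it when $d=n^{o(1)}$. Multiplying all of $V$ by such a matrix takes $O(s\cdot\mathrm{NNZ}(V))$ operations, where $\mathrm{NNZ}(V)$ counts the nonzero entries of the input. This is called the *embedding time*.

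**Short random seeds.** A suitable $\Pi$ can be sampled from few random bits without looking at $V$; see for example [13]. Trying all seeds gives a deterministic algorithm, but one that is much slower than those considered here.

**Deterministic algorithms for a given input.** Polynomial-time constructions were given by Sivakumar [19], by Engebretsen, Indyk and O'Donnell [9], and by Bhargava and Kosaraju [3]. An approach through continuous optimization appears in [21]. The fastest algorithm that we know of is due to Dadush, Guzmán and Olver. Their framework was later used to derandomize Gordon's theorem [4].

**Theorem 1.2** ([7]). *Suppose that $n\ge d$, $\mathrm{NNZ}(V)=\Omega(d^2)$ and $m\ge12\ln(2n)/\varepsilon^2$. Then an $m\times d$ matrix that satisfies (1.1) and has $\lceil m\varepsilon\rceil$ nonzero entries per column can be computed deterministically in time $O(m\varepsilon\,\mathrm{NNZ}(V))$.*

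This result has two limitations. For sparser inputs, which are the main reason to use sparse matrices, the bound in [7] is only $O(m(\mathrm{NNZ}(V)+d))$, the same as for a dense matrix. Its authors identify the choice of the sparsity pattern as the obstacle, and leave open whether this can be done in time $O(s(\mathrm{NNZ}(V)+d))$. For dense inputs, the running time exceeds the input size by a factor $\varepsilon^{-1}\ln n$, which may be polynomial in $d$.

**Contributions and techniques.** We remove both limitations.

**Theorem 1.3.** *Let $V$ be any set of $n$ vectors in $\mathbb R^d$, let $\varepsilon\in(0,1)$, let $m\ge12\ln(2n)/\varepsilon^2$ be an integer, and put $s=\lceil m\varepsilon\rceil$. An $m\times d$ matrix $\Pi$ that satisfies (1.1) and has at most $s$ nonzero entries per column can be computed deterministically in either of the following ways.*

*(a) In time $O(s(\mathrm{NNZ}(V)+d))$. Every column then has exactly $s$ nonzero entries, each equal to $\pm1/\sqrt s$.*

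*(b) In time $O(nd\ln^7(2nd))$. The matrix then has real entries and is given in a factored form, which can be applied to any vector in time $O(d\ln^7(2nd))$.*

The term $sd$ in (a) is the size of the output. The entries of the matrix in (b) can be listed in additional time $O(\min\{s,d\}\,d\ln^2(2nd))$, which is within the stated bound when $n\ge d$. As an example, for a dense input with $n=d$ and $\varepsilon=d^{-1/3}$, the running time drops from $O(d^{7/3}\ln d)$ to $O(d^2\ln^7d)$.

We prove a more general trade-off between error, dimension and sparsity.

**Theorem 1.4.** *Fix $\eta\in(0,1]$. For all positive integers $s$ and $b$, the conclusions of Theorem 1.3 hold with $m=sb$, with column sparsity $s$, and with $\varepsilon$ in (1.1) replaced by*
$$(2+\eta)\left(\sqrt{\frac{\ln(2n)}{sb}}+\frac{\ln(2n)}{s}\right).\tag{1.2}$$
*The constants in the running times depend only on $\eta$.*

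To deduce Theorem 1.3, take $b=\lfloor m/s\rfloor$ and $\eta=0.03$, and append $m-sb$ zero rows. Since $sb\ge m/2$, the error is at most $2.03\,(1/\sqrt6+1/12)\,\varepsilon<\varepsilon$.

The trade-off also improves the constant 12. If $1/\varepsilon$ and $m\varepsilon$ are integers, as the analysis in [7] assumes, then $sb=m$ and the constant 8 suffices. Taking $b$ to be a small constant times $1/\varepsilon$ gives $m\le(4+c)\ln(2n)/\varepsilon^2$ and $s=O(\varepsilon^{-1}\ln(2n))$, for any fixed $c>0$ and all sufficiently small $\varepsilon$. The constant 4 is optimal for the distributional J-L Lemma [5]; for random sparse matrices it appears in work of Skórski [20].

As in [7], we first choose the sparsity pattern, or *mask*, and then the signs, using pessimistic estimators [18]. The mask is that of the block construction in [14], and consists of $s$ hash functions with $b$ buckets each. There are two new ingredients.

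- **Growing the mask by doubling.** Choosing a hash function greedily costs a factor $b$ per nonzero entry, because all buckets must be compared. Choosing it one bit at a time still costs a factor $\ln b$. We let different hash functions share their leading bits. Each round makes two copies of every function and splits each bucket of each copy into four. Both the work and the accumulated error then form geometric series dominated by the last round.

- **Hashing groups of coordinates.** For (b), we give about $s/\mathrm{polylog}(nd)$ consecutive columns the same support, and map each such group isometrically into its rows. The isometry has two stages. A butterfly network divides the norm of every input vector almost equally among short chunks. Each chunk is then multiplied by a small sign matrix, to which we append a few rows that make its columns exactly orthogonal. Random block-Hadamard transforms followed by hashing were introduced in [8], and are also studied in [16]. Our second stage is what allows a deterministic construction with no loss in $m$ or $s$.

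Section 2 collects preliminaries. Section 3 gives a signing estimator that serves both algorithms. Sections 4 and 5 describe the constructions for (a) and (b) and bound their error. All running times are proved in Section 6.

## 2 Notation and Preliminaries

We write $[k]=\{1,\dots,k\}$, $L=\ln(2n)$ and $N=\mathrm{NNZ}(V)$, and use bold letters for random variables. We may assume that $V$ consists of unit vectors, so that $n\le N$, and we allow repeated vectors. As in [7], we count operations on real numbers, with exponentials and square roots at unit cost. Logarithms are needed only to set parameters. We do not analyze bit complexity.

The *buckets* of a function $h:[d]\to[b]$ are its nonempty fibres. For a unit vector $v$, the *collision mass* of $h$ is
$$F_v(h)=\sum_{i\ne j:\ h(i)=h(j)}v_i^2v_j^2\ \in[0,1],$$
where the sum is over ordered pairs. A *mask* is a list of functions $h_1,\dots,h_s:[d]\to[b]$.

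The first lemma is the calculation behind the Chernoff bound.

**Lemma 2.1.** *Let $\mu,\Lambda>0$, $\xi=\sqrt{\Lambda/\mu}$ and $\beta_1,\dots,\beta_r\in[0,1]$. If $\prod_i(1+\xi\beta_i)\le e^{\Lambda+\xi\mu}$, then $(\sum_i\beta_i)^{1/2}\le\sqrt\mu+\sqrt\Lambda$.*

*Proof.* We have $\ln(1+\xi\beta_i)\ge\xi\beta_i/(1+\xi)$ and $\Lambda+\xi\mu=\xi(1+\xi)\mu$. Hence $\sum_i\beta_i\le(1+\xi)^2\mu$. □

Let $\boldsymbol g$ be a standard Gaussian. For $w,u\in\mathbb R$ and $c,\rho\ge0$ with $2c\rho<1$, define
$$G_{w,c}(u,\rho):=\mathbb E\,e^{w(u+\sqrt\rho\,\boldsymbol g)+c(u+\sqrt\rho\,\boldsymbol g)^2}=\frac{1}{\sqrt{1-2c\rho}}\exp\Big(wu+cu^2+\frac{\rho(w+2cu)^2}{2(1-2c\rho)}\Big).\tag{2.1}$$

**Lemma 2.2.** *The function $G_{w,c}(u,\rho)$ is nondecreasing in $\rho$. If $z^2\le\rho$, then*
$$\tfrac12\big(G_{w,c}(u+z,\rho-z^2)+G_{w,c}(u-z,\rho-z^2)\big)\le G_{w,c}(u,\rho).$$

*Proof.* Let $\boldsymbol\zeta\sim\mathcal N(w,2c)$. Since $e^{wy+cy^2}=\mathbb E\,e^{\boldsymbol\zeta y}$, we have $G_{w,c}(u,\rho)=\mathbb E\exp(\boldsymbol\zeta u+\rho\boldsymbol\zeta^2/2)$. This gives the first claim. The second follows from $\cosh(\zeta z)\le e^{\zeta^2z^2/2}$. □

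## 3 Bucketed Quadratic Forms and Derandomization

Dadush, Guzmán and Olver choose signs by treating the undecided ones as Gaussians. We use the same idea in a more general setting. Each index may contribute a signed sum of several numbers to its bucket, and only a bound on their Euclidean norm is known in advance.

**Definition 3.1.** A *signing instance* consists of a mask $h_1,\dots,h_s:[k]\to[b]$, a unit vector $a^v\in\mathbb R^k$ for each $v\in V$, and vectors $z^v_{qj}$ for $q\in[s]$ and $j\in[k]$, such that
$$\|z^v_{qj}\|_2\le|a^v_j|.$$
The dimension of $z^v_{qj}$ depends only on $q$. Given sign vectors $\sigma_{qj}$ of matching dimensions, put
$$u^v_{qj}=\langle\sigma_{qj},z^v_{qj}\rangle,\qquad X_v=\sum_{q=1}^s\ \sum_{i\ne j:\ h_q(i)=h_q(j)}u^v_{qi}u^v_{qj}.$$

We fix the signs one at a time. They are ordered first by $q$, then by bucket of $h_q$, then by increasing $j$ within the bucket, and finally by coordinate of $\sigma_{qj}$.

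**Theorem 3.2.** *Let $\lambda\in(0,1/2)$ and $\psi=\lambda^2/(1-2\lambda)$. There is a positive function $\Phi$ of the signs fixed so far with the following properties.*

1. *Initially, $\Phi\le2\sum_{v}\prod_{q}\big(1+\psi F_{a^v}(h_q)\big)$.*
2. *At each step, the average of $\Phi$ over the two choices of the next sign is at most its current value.*
3. *When all signs are fixed, $\Phi\ge e^{\lambda|X_v|}$ for every $v$.*

*The vectors $z^v_{qj}$ need not be specified until $\sigma_{qj}$ is reached, and may depend on earlier signs.*

*Proof.* For $\tau\in[0,1]$, let $f(\tau)=\lambda/(1-2\lambda\tau)$ and
$$\gamma(\tau)=f(\tau)-\lambda=\frac{2\lambda^2\tau}{1-2\lambda\tau}.$$
Suppose that $\alpha\ge0$ and $\tau+\alpha\le1$. Then $1/f(\tau)-2\alpha=1/f(\tau+\alpha)>0$, so $2\alpha\gamma(\tau)\le2\alpha f(\tau)<1$. For $\theta=\pm\lambda$ it follows that
$$\gamma(\tau+\alpha)-\gamma(\tau)=\frac{2\alpha f(\tau)^2}{1-2\alpha f(\tau)}\ge\frac{2\alpha(\theta+\gamma(\tau))^2}{1-2\alpha\gamma(\tau)}.\tag{3.1}$$

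*Definition of $\Phi$.* The estimator has one term for each $v\in V$ and each $\theta\in\{\lambda,-\lambda\}$. This term is a product of factors $\phi$, one for each bucket of each $h_q$. Fix $v$, $\theta$ and $q$, drop them from the notation, and put
$$\tau_j=\sum_{i>j:\ h(i)=h(j)}a_i^2,\qquad\gamma_j=\gamma(\tau_j),\qquad c_j=(1-2\gamma_ja_j^2)^{-1/2}.$$

Consider a bucket $\mathcal B$, and let $S$ be the set of its members whose signs are all fixed. Put
$$y=\sum_{i\in S}u_i,\qquad x=y^2-\sum_{i\in S}u_i^2,\qquad\tau=\sum_{i\in\mathcal B\setminus S}a_i^2.$$
If no member of $\mathcal B$ is partly signed, define
$$\phi=e^{\theta x+\gamma(\tau)y^2}\prod_{i\in\mathcal B\setminus S}c_i.\tag{3.2}$$
Otherwise the first member $j$ of $\mathcal B\setminus S$ is partly signed. Let $u$ be the signed sum of the coordinates of $z_j$ treated so far, and let $\rho$ be $a_j^2$ minus the sum of their squares. With $w=2(\theta+\gamma_j)y$, define
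$$\phi=e^{\theta x+\gamma_jy^2}\,G_{w,\gamma_j}(u,\rho)\prod_{i\in\mathcal B,\ i>j}c_i.\tag{3.3}$$
Neither formula involves a vector $z_i$ that has not yet been reached.

*Proof of 1.* Initially, the factors belonging to one function $h$ multiply to $\prod_{j\in[k]}c_j$. Put $p_j=\sum_{i<j}a_i^2$ and $A_j=2\sum_{i<j}a_i^2\tau_i$. Then $A_j\le2p_j$, $A_{k+1}=F_a(h)$ and $\tau_j\le1-p_j-a_j^2$. Therefore
$$1-2\lambda\tau_j-4\lambda^2\tau_ja_j^2\ \ge\ 1-2\lambda+2\lambda p_j\ \ge\ (1-2\lambda)(1+\psi A_j).$$
Using $(1-2r)^{-1/2}\le1+r/(1-2r)$ with $r=\gamma_ja_j^2$, we obtain
$$c_j\le1+\frac{2\lambda^2\tau_ja_j^2}{1-2\lambda\tau_j-4\lambda^2\tau_ja_j^2}\le1+\frac{2\psi\tau_ja_j^2}{1+\psi A_j}=\frac{1+\psi A_{j+1}}{1+\psi A_j}.$$
These bounds telescope to $1+\psi F_a(h)$.

*Proof of 2.* A sign affects only one factor in each term. By Lemma 2.2, expression (3.3) does not increase on average when a sign of $j$ is fixed; here we use $\|z_j\|_2^2\le a_j^2$. It remains to check that switching between the two formulas never increases $\phi$.

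Before the first sign of $j$, we have $\tau=\tau_j+a_j^2$, $u=0$ and $\rho=a_j^2$. By (2.1), expression (3.3) then equals
$$\exp\Big(\theta x+\Big[\gamma_j+\frac{2a_j^2(\theta+\gamma_j)^2}{1-2\gamma_ja_j^2}\Big]y^2\Big)\prod_{i\in\mathcal B\setminus S}c_i.$$
By (3.1), this is at most (3.2).

After the last sign of $j$, we have $u=u_j$ and $\rho\ge0$. Replacing $\rho$ by $0$ does not increase (3.3), and turns it into
$$\exp\big(\theta(x+2yu_j)+\gamma_j(y+u_j)^2\big)\prod_{i\in\mathcal B,\ i>j}c_i.$$
This is (3.2) for the set $S\cup\{j\}$.

*Proof of 3.* A fully signed bucket has $\phi=e^{\theta x}$. So in the end $\Phi=\sum_v(e^{\lambda X_v}+e^{-\lambda X_v})$. □

## 4 Derandomizing Sparse J-L in Embedding Time

Given $s$, $b$ and $\delta\in(0,1]$, set
$$\mu=\Big((1+\delta)\sqrt{s/b}+\delta\sqrt L\Big)^2,\qquad\lambda=\frac1{2+\sqrt{\mu/L}},\qquad\psi=\frac{\lambda^2}{1-2\lambda}.$$
These choices give
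$$\frac{L+\psi\mu}{\lambda}=2\sqrt{\mu L}+2L=2(1+\delta)\Big(\sqrt{sL/b}+L\Big).\tag{4.1}$$

**Definition 4.1.** A mask $h_1,\dots,h_s:[d]\to[b]$ is *$\delta$-good* for $V$ if
$$\sum_{v\in V}\prod_{q=1}^s\big(1+\psi F_v(h_q)\big)\le ne^{\psi\mu}.$$

**Theorem 4.2.** *For every $V$, $s$ and $b$, a $\delta$-good mask can be computed deterministically in time $O(\delta^{-2}s(N+d))$.*

We first show that a good mask suffices, and then construct one.

### 4.1 Choosing the signs

Take a $\delta$-good mask with $\delta=\eta/2$, and index the rows of $\Pi$ by $[s]\times[b]$. For each $q\in[s]$, column $j$ has the entry $\sigma_{qj}/\sqrt s$ in row $(q,h_q(j))$. All its other entries are zero.

Consider the signing instance with $k=d$, $a^v=v$ and the scalars $z^v_{qj}=v_j$. Expanding the squares gives $\|\Pi v\|_2^2=1+X_v/s$. Choose each sign so that $\Phi$ does not increase. By Theorem 3.2,
$$e^{\lambda|X_v|}\le2ne^{\psi\mu}=e^{L+\psi\mu}\qquad\forall v\in V.$$
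By (4.1), $|X_v|/s$ is at most (1.2). This is the error bound of Theorem 1.4(a).

### 4.2 Choosing the mask

The basic step splits every bucket into $\kappa$ parts. It combines a greedy rule with multiplicative weights (see [2]).

**Lemma 4.3 (Refinement).** *Let $\kappa$ be a positive integer and let $\xi,\nu>0$. Suppose that $h_1,\dots,h_r:[d]\to[B]$ satisfy $\frac1\kappa\sum_qF_v(h_q)\le\nu$ for all $v\in V$. In time $O(\kappa r(N+d))$ one can compute $h'_1,\dots,h'_r:[d]\to[\kappa B]$ such that*
$$\sum_v\prod_{q=1}^r\big(1+\xi F_v(h'_q)\big)\le ne^{\xi\nu}.$$

*Proof.* First consider a single function $h$ and weights $\omega_v\ge0$. Split each bucket of $h$ into $\kappa$ parts, placing its members in increasing order. Let $\ell_{v,i}$ be the sum of $v_{j'}^2$ over the members $j'$ already placed in part $i$. Put the next member $j$ in a part $i$ that minimizes $\sum_v\omega_vv_j^2\ell_{v,i}$. The minimum is at most the average over $i$, which is
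$$\frac1\kappa\sum_v\omega_vv_j^2\sum_{j'<j:\ h(j')=h(j)}v_{j'}^2.$$
Summing over $j$, the resulting function $h'$ satisfies
$$\sum_v\omega_vF_v(h')\le\frac1\kappa\sum_v\omega_vF_v(h).\tag{4.2}$$

Now treat $h_1,\dots,h_r$ in turn, and let
$$W_v^{(q)}=\prod_{p\le q}\frac{1+\xi F_v(h'_p)}{1+\xi F_v(h_p)/\kappa}.$$
To split $h_q$, use the weights $\omega_v=W_v^{(q-1)}/(1+\xi F_v(h_q)/\kappa)$. By (4.2), $\sum_vW_v^{(q)}\le\sum_vW_v^{(q-1)}$, and so $\sum_vW_v^{(r)}\le n$. The denominators in $W_v^{(r)}$ multiply to at most $e^{\xi\nu}$, which proves the inequality. The running time is verified in Section 6.2. □

We use this lemma only with bounded $\kappa$. The next lemma produces many buckets at no extra asymptotic cost.

**Lemma 4.4 (Doubling).** *Let $r$ be a positive integer and let $B$ be a power of $4$. In time $O(r(N+d))$ one can compute $h_1,\dots,h_r:[d]\to[B]$ such that*
$$\Big(\sum_{q=1}^rF_v(h_q)\Big)^{1/2}\le\sqrt{r/B}+6\sqrt L\qquad\forall v\in V.$$

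*Proof.* If $r=1$ or $B=1$, constant functions suffice, because $F_v\le1$ and $L\ge\ln2$.

Otherwise, recursively compute $\lceil r/2\rceil$ functions with range $[B/4]$. List each of them twice, and drop one copy if $r$ is odd. The resulting $r$ functions satisfy the hypothesis of Lemma 4.3 with $\kappa=4$ and
$$\nu=\tfrac12\Big(\sqrt{4\lceil r/2\rceil/B}+6\sqrt L\Big)^2.$$
Apply that lemma with $\xi=\sqrt{L/\nu}$. Each product in its conclusion is at most $e^{L+\xi\nu}$. So by Lemma 2.1,
$$\Big(\sum_qF_v(h'_q)\Big)^{1/2}\le\sqrt\nu+\sqrt L\le\sqrt{\frac{r+1}B}+(3\sqrt2+1)\sqrt L\le\sqrt{\frac rB}+6\sqrt L.$$
The last step uses $B^{-1/2}\le\frac12\le0.61\sqrt L$ and $3\sqrt2+1<5.25$.

This level of the recursion costs $O(r(N+d))$. Since $\lceil r/2\rceil\le2r/3$ for $r\ge2$, all levels together cost $O(r(N+d))$. □

*Proof of Theorem 4.2.* Let $\kappa_0=\lceil36/\delta^2\rceil$. If $b<\kappa_0$, apply Lemma 4.3 to $s$ constant functions, with $B=1$, $\kappa=b$, $\xi=\psi$ and $\nu=\mu\ge s/b$.

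Otherwise, let $B$ be the largest power of 4 with $\kappa_0B\le b$, and let $\kappa=\lfloor b/B\rfloor$. Then $\kappa_0\le\kappa<4\kappa_0$ and $\kappa B\le b\le(1+\delta)\kappa B$. Lemma 4.4 gives $s$ functions with range $[B]$ such that
$$\Big(\frac1\kappa\sum_qF_v(h_q)\Big)^{1/2}\le\sqrt{\frac s{\kappa B}}+6\sqrt{\frac L\kappa}\le\sqrt\mu\qquad\forall v\in V.$$
Apply Lemma 4.3 to them with $\xi=\psi$ and $\nu=\mu$. In both cases the result is $\delta$-good, and $\kappa=O(\delta^{-2})$. □

## 5 Derandomizing Sparse J-L in Nearly Linear Time

We now give the construction for Theorem 1.4(b).

### 5.1 Balancing a group of coordinates

**Lemma 5.1.** *Let $\alpha_{v,i},\beta_{v,i}>0$ for $v\in[n]$ and $i\in[r]$. In time $O(nr)$ one can find $I\subseteq[r]$ such that, after exchanging $\alpha_{v,i}$ and $\beta_{v,i}$ for all $v$ and all $i\in I$,*
$$\sum_v\Big(\prod_i\alpha_{v,i}+\prod_i\beta_{v,i}\Big)\le2\sum_v\prod_i\frac{\alpha_{v,i}+\beta_{v,i}}2.$$

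*Proof.* The right side is the expectation of the left side for a uniformly random $I$. Use the method of conditional expectations. Each decision changes one factor in each of $2n$ products. □

**Lemma 5.2 (Balancing).** *Let $P$ and $t$ be powers of 2, let $D=Pt\ge2$, and let $\Lambda\ge\ln(2nD)$. Given $n$ vectors in $\mathbb R^D$, one can compute in time $O(nD\ln D)$ an orthogonal matrix $U$ such that each given vector $x$ satisfies*
$$\|Ux\|_\infty^2\le\frac{2\Lambda}D\|x\|_2^2,\qquad\|(Ux)_{I_p}\|_2\le\Big(1+\Lambda\sqrt{2/t}\Big)\frac{\|x\|_2}{\sqrt P}\quad\forall p\in[P].$$
*Here $I_1,\dots,I_P$ are the consecutive intervals of length $t$ in $[D]$. The matrix $U$ is a product of $O(\ln D)$ matrices with at most two nonzero entries per row.*

*Proof.* Discard zero vectors and normalize the others. We make two passes of the same form.

At level $\ell$ of a pass, $[D]$ is divided into $2^\ell$ equal intervals. For a positive function $f_\ell$, we track
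$$\Gamma_\ell=\sum_x\sum_I\prod_{i\in I}f_\ell(x_i),$$
where $x$ ranges over the current images of the vectors and $I$ over the intervals. To reach the next level, pair up the coordinates in each interval and apply a fixed orthogonal map $(y,y')\mapsto(\tilde y,\tilde y')$ to each pair. Then send one output of each pair to the left half of the interval and the other to the right half. Suppose that
$$\tfrac12\big(f_{\ell+1}(\tilde y)+f_{\ell+1}(\tilde y')\big)\le f_\ell(y)f_\ell(y').\tag{5.1}$$
Then Lemma 5.1, applied in each interval, decides which outputs go left so that $\Gamma_{\ell+1}\le2\Gamma_\ell$. One level costs $O(nD)$.

*First pass.* Use $(\tilde y,\tilde y')=(y+y',y-y')/\sqrt2$ and $f_\ell(y)=\cosh(\sqrt{2\Lambda}\,2^{\ell/2}y)$. Then (5.1) holds with equality, and $\Gamma_0\le ne^\Lambda$. After $\log_2D$ levels the intervals are single coordinates, and so
$$\exp\big(\sqrt{2\Lambda D}\,|x_i|\big)\le2\cosh\big(\sqrt{2\Lambda D}\,x_i\big)\le2nDe^\Lambda\le e^{2\Lambda}.$$
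Thus $x_i^2\le2\Lambda/D$.

*Second pass.* Use $(\tilde y,\tilde y')=(y,y')$. This pass only permutes coordinates, so it preserves the bound just proved. Put
$$\beta(y)=\frac{Dy^2}{2\Lambda},\qquad\nu=\frac t{2\Lambda},\qquad\xi=\sqrt{\Lambda/\nu},\qquad f_\ell(y)=1+\frac{2^\ell}{P}\,\xi\beta(y).$$
Inequality (5.1) has the form $1+c+c'\le(1+c)(1+c')$ with $c,c'\ge0$, and $\Gamma_0\le ne^{\xi\nu}$. After $\log_2P$ levels,
$$\prod_{i\in I_p}\big(1+\xi\beta(x_i)\big)\le nPe^{\xi\nu}\le e^{\Lambda+\xi\nu}.$$
Since $\beta(x_i)\in[0,1]$, Lemma 2.1 gives $\sqrt{D/(2\Lambda)}\,\|x_{I_p}\|_2\le\sqrt{t/(2\Lambda)}+\sqrt\Lambda$. This is the second bound. □

### 5.2 Completing a sign matrix

The next lemma makes the columns of a nearly orthogonal sign matrix exactly orthogonal. The added rows have small inner products with any vector whose entries are small.

**Lemma 5.3 (Completion).** *Let $R\in\{-1,1\}^{K\times t}$, and suppose that all entries of $E=R^{\mathsf T}R-KI$ have absolute value at most $M$. For any positive integer $J$, one can append $t(t-1)J$ rows to $R$ so that the resulting matrix $Q$ satisfies*
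$$Q^{\mathsf T}Q=(K+(t-1)M)\,I.$$
*Each new row $c$ has at most two nonzero entries, and $\langle c,y\rangle^2\le(4M/J)\|y\|_\infty^2$ for all $y\in\mathbb R^t$.*

*Proof.* For each pair $i<i'$, append $J$ copies of each of the rows
$$\sqrt{\frac{M-E_{ii'}}{2J}}\,(e_i+e_{i'})^{\mathsf T}\qquad\text{and}\qquad\sqrt{\frac{M+E_{ii'}}{2J}}\,(e_i-e_{i'})^{\mathsf T}.$$
They add $M$ to the entries $(i,i)$ and $(i',i')$ of the Gram matrix, and subtract $E_{ii'}$ from the entries $(i,i')$ and $(i',i)$. Both coefficients are at most $\sqrt{M/J}$. □

### 5.3 The embedding

**Parameters.** Let $\delta=\eta/20$ and $\Lambda=\ln(2nd/\delta)$. Let $t$ be the least power of 2 with $t\ge2\Lambda^2/\delta^2$, and put
$$T_0=\big\lceil324\,t^4/(\delta^2\Lambda)\big\rceil.$$
Then $\Lambda\le t\le T_0=O(\Lambda^7)$. We dispose of three cases, in this order.

- If $d\le sb$, use the identity matrix, padded with zero rows.
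- If $s<T_0$, use the construction of Section 4.
- If $n\le t$, take an orthonormal basis of the span of $V$ as the nonzero rows. There are at most $t\le s$ of them, and the error is zero.

From now on $d>sb$, $s\ge T_0$ and $n>t$. Let $P$ be the largest power of 2 with $PT_0\le s$, and put
$$T=\lfloor s/P\rfloor,\qquad M=2\sqrt{T\Lambda},\qquad J=\lceil4M/\Lambda\rceil,\qquad K=T-t(t-1)J.$$
We have $T_0\le T<2T_0$ and $t^2J\le9t^2\sqrt{T/\Lambda}\le\delta T/2$. Hence $K\ge T/2$ and $T+1\le K+t^2J\le(1+\delta)K$. It follows that
$$PT\le s\le(1+\delta)PK.\tag{5.2}$$

**Groups and chunks.** Let $D=Pt$, so that $t\le D\le s\le d$. Divide the coordinates into $k=\lceil d/D\rceil$ groups of size $D$, padding the last group with zeros. Note that $kD\le2d$.

Let $v^{(j)}$ be the part of $v$ in group $j$, and put $a_j^v=\|v^{(j)}\|_2$. Then $a^v$ is a unit vector. Apply Lemma 5.2 in group $j$ to obtain $U_j$, and define the *chunks*
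$$y^v_{jp}=\sqrt P\,\big(U_jv^{(j)}\big)_{I_p}\in\mathbb R^t,\qquad p\in[P].$$
By the choice of $t$, every $v\in V$ satisfies
$$\sum_p\|y^v_{jp}\|_2^2=P(a^v_j)^2,\qquad\|y^v_{jp}\|_2\le(1+\delta)a^v_j,\qquad\|y^v_{jp}\|_\infty^2\le(a^v_j)^2/\Lambda.\tag{5.3}$$

**The matrix.** Apply Theorem 4.2 to the vectors $a^v$, with $PT$ in place of $s$. Let $\mu,\lambda,\psi$ be the corresponding parameters. Index the resulting functions $h_q:[k]\to[b]$ by pairs $q=(p,r)\in[P]\times[T]$, listing those with $r\le K$ first.

For each $(j,p)$ we will choose a $K\times t$ sign matrix $R_{jp}$, complete it by Lemma 5.3, and multiply each new row by a sign. The result is a $T\times t$ matrix $Q_{jp}$ with $Q_{jp}^{\mathsf T}Q_{jp}=K'I$, where $K'=K+(t-1)M$. Define
$$(\Pi v)_{(q,i)}=\frac1{\sqrt{PK'}}\sum_{j:\ h_q(j)=i}\big(Q_{jp}\,y^v_{jp}\big)_r\qquad\text{for }q=(p,r),\ i\in[b].\tag{5.4}$$
The chunks depend linearly on $v$, so this defines a matrix with $PTb\le sb$ rows, which we pad with zero rows. A column in group $j$ is supported on the rows $(q,h_q(j))$. It therefore has at most $PT\le s$ nonzero entries.

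**The signing instance.** We use the mask above and the vectors $a^v$. Let $q=(p,r)$.

- For $r\le K$, put $z^v_{qj}=y^v_{jp}/(1+\delta)$. The sign vector $\sigma_{qj}$ is row $r$ of $R_{jp}$.
- For $r>K$, let $c$ be row $r$ of the completion of $R_{jp}$, and let $z^v_{qj}$ be the scalar $\langle c,y^v_{jp}\rangle/(1+\delta)$. Row $r$ of $Q_{jp}$ is $\sigma_{qj}c$.

In the first case, $\|z^v_{qj}\|_2\le a^v_j$ by (5.3). In the second case, the same bound follows from Lemma 5.3, (5.3) and $J\ge4M/\Lambda$. These scalars depend on earlier signs, as Theorem 3.2 permits.

**Choosing the signs.** We must ensure that Lemma 5.3 applies to every $R_{jp}$. Write $E^{jp}=R_{jp}^{\mathsf T}R_{jp}-KI$, and define
$$\Psi=2e^{-4\Lambda}\sum_{j,p}\ \sum_{i<i'}\mathbb E\cosh\Big(\frac MT\,\boldsymbol E^{jp}_{ii'}\Big),$$
where the undecided signs are independent and uniform. Initially, each $\boldsymbol E^{jp}_{ii'}$ is a sum of $K\le T$ independent uniform signs, so each expectation is at most $e^{M^2/(2T)}=e^{2\Lambda}$. There are $kP\binom t2\le dt\le d^2$ terms. Hence the initial value of $\Psi$ is at most $2d^2e^{-2\Lambda}\le\delta/2$.

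Since the mask is good, the combined estimator
$$e^{-(L+\psi\mu+\delta)}\,\Phi+\Psi$$
is initially at most $e^{-\delta}+\delta/2\le1$. Choose the signs with $r\le K$ so that it never increases. After this, $\Psi\le1$ and $\Phi\le e^{L+\psi\mu+\delta}$.

The bound on $\Psi$ gives $(M/T)|E^{jp}_{ii'}|\le4\Lambda=M^2/T$, that is, $|E^{jp}_{ii'}|\le M$. So all the completions exist. Choose the remaining signs so that $\Phi$ does not increase. Since $L>1/2$, we end with
$$\lambda|X_v|\le L+\psi\mu+\delta\le(1+\delta)^2(L+\psi\mu)\qquad\forall v\in V.\tag{5.5}$$

**The error.** Expand the squares in (5.4). By (5.3), the diagonal terms sum to
$$\frac1{PK'}\sum_{j,p}\|Q_{jp}y^v_{jp}\|_2^2=\frac1P\sum_{j,p}\|y^v_{jp}\|_2^2=1.$$
The other terms sum to $(1+\delta)^2X_v/(PK')$. Using $K'\ge K$ together with (5.2), (5.5) and (4.1), we obtain
$$\big|\|\Pi v\|_2^2-1\big|\le\frac{(1+\delta)^3|X_v|}s\le2(1+\delta)^6\Big(\sqrt{\frac L{sb}}+\frac Ls\Big).$$
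Finally, $(1+\delta)^6\le e^{0.3\eta}\le1+\eta/2$. This is the error bound of Theorem 1.4(b).

## 6 Efficient Computation of the Estimators

For each coordinate $j$ we store the list of vectors that are nonzero there. These lists can be built in time $O(N+d)$. A hash function is stored as the list of its buckets, each with its label and its members in increasing order. We always finish one bucket before starting the next, so we never need a table indexed by both vectors and buckets.

### 6.1 The cost of signing

**Lemma 6.1.** *In a signing instance, let $n_j$ be the number of $v$ with $a^v_j\ne0$. For each sign in $\sigma_{qj}$, both possible next values of $\Phi$ can be computed, and either choice recorded, in time $O(1+n_j)$. All other work takes time $O(s(k+\sum_jn_j))$ in total.*

*Proof.* One backward pass through each bucket yields the numbers $\tau_j$ and $c_j$ for all $v$ with $a^v_j\ne0$. If $a^v_j=0$, then $c_j=1$. This gives the initial values of the $2n$ terms of $\Phi$, which we store along with their sum.

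A sign in $\sigma_{qj}$ does not affect the terms of a vector with $a^v_j=0$. For any other vector, (2.1), (3.2) and (3.3) give the ratio of the new term to the old one in constant time. The ratio depends only on $\theta$, $\tau_j$, $a^v_j$, the current coordinate of $z^v_{qj}$ with its sign, and the current values of $y$, $u$ and $\rho$.

We keep $y$, $u$ and $\rho$ in arrays indexed by $V$. When a bucket is finished, one more pass through it clears the entries that were used. □

### 6.2 The cost of masking

Algorithm 1 implements the proof of Lemma 4.3.

**Algorithm 1** Refinement

```
W[v] ← 1 for all v;  load[v,i] ← 0 for all v and all i in [κ]
for q = 1, ..., r do
    ω[v] ← W[v] / (1 + ξ·F_v(h_q)/κ) for all v
    for each bucket C of h_q do
        for j in C, in increasing order do
            choose i in [κ] minimizing Σ_{v: v_j≠0} ω[v]·v_j²·load[v,i]
            h'_q(j) ← κ·(h_q(j) − 1) + i
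            load[v,i] ← load[v,i] + v_j² for all v with v_j ≠ 0
        pass through C again and reset the loads that were changed
    W[v] ← ω[v]·(1 + ξ·F_v(h'_q)) for all v
```

If $n_j$ vectors are nonzero in coordinate $j$, then placing $j$ costs $O(\kappa(1+n_j))$. The new buckets inherit the increasing order. For any function $h$, all the values $F_v(h)$ can be computed in time $O(N+d)$, by keeping a running sum of $v_j^2$ for each $v$ within the current bucket. Each iteration of the outer loop thus costs $O(\kappa(N+d))$. This completes the proof of Lemma 4.3, and hence of Theorem 4.2.

In Section 4.1 there is one sign for each pair $(q,j)$, and $\sum_jn_j=N$. By Theorem 4.2 and Lemma 6.1, the mask and the signs take time $O(s(N+d))$. This proves Theorem 1.4(a). □

### 6.3 The cost of the grouped construction

The three special cases of Section 5.3 cost $O(d)$, $O(T_0nd)$ and $O(n^2d)=O(tnd)$ respectively, the last by Gram-Schmidt orthogonalization. Each produces an explicit matrix with $O(d\Lambda^7)$ nonzero entries.

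In the main case, recall that $kPt\le2d$, $t<n$ and $T=O(\Lambda^7)$.

- Computing all the matrices $U_j$ and all the chunks costs $O(knD\ln D)=O(nd\Lambda)$.
- The vectors $a^v$ have at most $nk$ nonzero entries. So the mask and the overhead in Lemma 6.1 cost $O(PTnk)=O(ndT)$.
- There are at most $kPTt\le2dT$ signs. For each of them, updating $\Phi$ costs $O(n)$.
- Each expectation in $\Psi$ equals $\cosh(MS/T)\cosh(M/T)^\ell$. Here $S$ is the sum of the products of entries $i$ and $i'$ over the rows in which both are fixed, and $\ell$ is the number of other rows. Fixing a sign changes fewer than $t$ of these expressions, and each can be updated in constant time.
- Writing the completions and computing their inner products with the chunks costs $O(nkPT)$.

The total is $O(ndT)=O(nd\ln^7(2nd))$.

Formula (5.4) applies $\Pi$ to an arbitrary vector in time $O(d\ln D+dT)=O(d\Lambda^7)$. A standard basis vector meets only one group, so a single column can be listed in time $O(D\ln D+PTt)=O(s\Lambda^2)$. This proves Theorem 1.4(b), together with the claim about listing entries made after Theorem 1.3. □
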